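# Optimal Design for Social Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Che and Hörner study a benevolent recommender who commits to a policy, learns about a product from conclusive Poisson news, and faces short-lived users with a common consumption cost. Their main theorem concerns the case in which good news arrives faster than bad news. The recommender should then induce as much experimentation as incentives allow, and stop at the same belief as an unconstrained planner. This paper proves that theorem without optimal control or dynamic programming. An identity writes welfare as a sum of contributions, one for each experimenter. A positive contribution can only shrink with delay, and a single policy brings in every useful experimenter at the earliest feasible date. The same identity yields their characterizations for neutral news and, after an integration by parts, for bad news.

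## 1 Introduction

Someone has to try a new product before anyone can reliably recommend it. Early users bear the cost of the trial and later users collect much of the benefit, so a platform that simply reports what it knows generates too few trials. Che and Hörner (2013, 2018) show how the platform can do better by sometimes recommending a product about which it has heard nothing. Users comply because the recommendation might reflect good news. In the leading case, the optimal policy uses all the credibility the platform has, until its belief falls to the first-best stopping threshold.

The proof in Che and Hörner (2013) is considerably harder than this description suggests. It exchanges the roles of time and belief, transforms the control, and obtains existence from the Filippov–Cesari theorem. It then applies Pontryagin's principle, signs a switching function, solves for the costate, and invokes Arrow's sufficiency theorem.

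The idea here is to compare policies experimenter by experimenter. Number the users who try the product in order of arrival. Each adds to welfare an explicit amount that depends only on his number and his date. If this amount is positive, an earlier date makes it larger. Experimenting at the maximal rate makes all the dates as early as possible at once, so the designer should do this until the amount turns negative. One inequality thus gives existence, optimality and uniqueness. It also explains why incentives do not affect the stopping belief: they restrict the dates, but do not enter the formula for the amount.

I prove the main theorem, Proposition 1 of Che and Hörner (2013), for all the parameter values it covers. I also prove their Propositions 2 and 3, which complete the solution of the baseline model. Their extensions to heterogeneous costs and endogenous entry are not considered.

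The model and the characterizations are due to Che and Hörner, who build on Keller, Rady and Cripps (2005). The contribution used below is their heuristic comparison of the value and cost of a marginal experiment. Lemma 3 makes it an exact formula for every policy, and is an instance of the performance difference identity (Kakade and Langford, 2002). Collecting a declining stream of rewards as early as possible is a step in Weber's (1992) proof of the Gittins index theorem. It is also related to the most rapid approach paths of Spence and Starrett (1975). Exploration at the fastest incentive-compatible rate appears, in discrete models with deterministic rewards, in Kremer, Mansour and Perry (2014) and Cohen and Mansour (2019). Lyu (2024) treats inconclusive signals by Lagrangian duality.

For bad news, I borrow two devices from Che and Hörner's appendix: treating time as a function of the state, and a single-crossing comparison of discount factors. They use the comparison to rank two thresholds, and it turns out to prove optimality as well. No result from any of these papers is assumed below.

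## 2 Model

A product is good, and worth 1, with probability $p_0\in(0,1)$. Otherwise it is bad and worth 0. Short-lived consumers arrive at unit rate, and each can consume at cost $c\in(0,1)$. They observe the date and their own recommendation only.

When a flow $\mu$ consumes, the designer learns the quality at rate $\lambda_g(\rho+\mu)$ if it is good and $\lambda_b(\rho+\mu)$ if it is bad. Here $\rho>0$ represents background learning, and $\lambda_g,\lambda_b\ge0$ are not both zero. She commits to measurable functions $\gamma_t,\beta_t,\alpha_t\in[0,1]$. These are the fractions advised to consume after good news, bad news and no news, respectively. Policies that agree almost everywhere are identified.

Define the *stock of experimentation* by
$$x_t:=\int_0^t(\rho+\alpha_s)\,ds .$$
The probability of no news by date $t$ is $e^{-\lambda_gx_t}$ for a good product and $e^{-\lambda_bx_t}$ for a bad one. Put
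$$G(x):=p_0(1-c)e^{-\lambda_gx},\qquad B(x):=(1-p_0)c\,e^{-\lambda_bx},$$
with $G_0:=G(0)$ and $B_0:=B(0)$. These are the expected gain and the expected loss from consuming in the event of no news.

Let $p(x)$ be the no-news posterior, $\ell:=p/(1-p)$ its odds, and $k:=c/(1-c)$. By Bayes' rule,
$$\ell(x)=\ell_0e^{-(\lambda_g-\lambda_b)x}=k\,\frac{G(x)}{B(x)}.\tag{1}$$

An obedient consumer at date $t$ has expected surplus
$$u_t=\gamma_t\big(G_0-G(x_t)\big)-\beta_t\big(B_0-B(x_t)\big)+\alpha_t\big(G(x_t)-B(x_t)\big).$$
The designer maximizes $W:=\int_0^\infty e^{-rt}u_t\,dt$, where $r>0$. Abstaining pays zero, so advice to consume is incentive compatible exactly when $u_t\ge0$. The *second-best* (SB) policy maximizes $W$ under this constraint. Advice to abstain is also obeyed at the optimum, as checked at the end of the Appendix. Since $\dot x_t$ and $u_t$ are affine in the controls, a relaxed control is equivalent to its mean and needs no separate treatment.

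There are three benchmarks.

- **No Social Learning (NSL).** Consumers act on the prior and obtain $(p_0-c)^+=(G_0-B_0)^+$.
- **Full Transparency (FT).** Consumers act on the designer's belief, so $\gamma_t=1$, $\beta_t=0$ and $\alpha_t=\mathbf 1\{p(x_t)\ge c\}$. They obtain $G_0-\min\{G(x_t),B(x_t)\}\ge(G_0-B_0)^+$. Thus FT is incentive compatible and weakly better than NSL.
- **First-Best (FB).** The designer maximizes $W$ without the incentive constraint.

**Lemma 1.** *In both SB and FB, it is optimal to set $\gamma\equiv1$ and $\beta\equiv0$.*

*Proof.* This choice weakly increases every $u_t$ and leaves $x_t$ unchanged. ∎

From now on a policy is the function $\alpha$, and
$$u_t=G_0-G(x_t)+\alpha_t\big(G(x_t)-B(x_t)\big).\tag{2}$$

## 3 Optimal Recommendation Policy

The incentive constraint amounts to a ceiling on the rate of experimentation.

**Lemma 2.** *A policy is incentive compatible if and only if $\alpha_t\le\bar\alpha(x_t)$, where*
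$$\bar\alpha(x):=\frac{G_0-G(x)}{B(x)-G(x)}<1\quad\text{if }B(x)>G_0,\qquad\bar\alpha(x):=1\quad\text{otherwise}.$$
*If $p_0\ge c$, then $\bar\alpha\equiv1$. If $p_0<c$ and $\lambda_g>0$, then $\bar\alpha(0)=0$, and $\bar\alpha$ increases strictly as long as it is below one.*

To treat both problems together, let $a:=\bar\alpha$ in SB and $a:\equiv1$ in FB. Call a policy *feasible* if $0\le\alpha_t\le a(x_t)$.

Because $\rho\le\dot x_t\le1+\rho$, the map $t\mapsto x_t$ is a bi-Lipschitz bijection of $[0,\infty)$. A policy can therefore be described by the rate $\alpha(x)$ that it uses at stock $x$. It reaches that stock at date
$$T(x)=\int_0^x\frac{dz}{\rho+\alpha(z)}.\tag{3}$$
Conversely, each measurable rule $\alpha(x)\in[0,1]$ defines a policy through (3). The *maximal policy* is the rule $\alpha(x)=a(x)$. By (3), it reaches every stock weakly before any other feasible policy does.

The next lemma measures a policy against the policy $\alpha\equiv0$ of never experimenting.

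**Lemma 3.** *For every policy,*
$$W(\alpha)-W(0)=\int_0^\infty e^{-rt}\,h(x_t)\,\alpha_t\,dt,\qquad h:=\Big(1+\frac{\lambda_g}{r+\rho\lambda_g}\Big)G-B.\tag{4}$$

An experimenter is thus credited with his own surplus, $G-B$, and with the value of discovering a good product before background learning would have done so.

To state the thresholds, let $v:=(1-c)/r$ and, for $\lambda>0$,
$$\theta(\lambda):=\frac{r+\rho\lambda}{r+(1+\rho)\lambda},\qquad
\pi(\lambda):=\frac{k\theta(\lambda)}{1+k\theta(\lambda)}=c\left(1-\frac{rv}{\rho+r(v+1/\lambda)}\right)<c.$$
When $\lambda_g>0$, equation (1) gives
$$h=B\cdot\Big(\frac{\ell}{k\theta(\lambda_g)}-1\Big),\tag{5}$$
so $h$ has the sign of $p-\pi(\lambda_g)$.

### 3.1 "Good news" environment: $\lambda_g>\lambda_b$

Here silence lowers the posterior. By (5), $h$ declines while it is positive, and once negative it stays negative. Delaying a useful experimenter therefore reduces his contribution, and also discounts it more heavily. This leads to the main theorem.

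**Proposition 1.** *Let $\lambda_g>\lambda_b\ge0$ and $p_g^*:=\pi(\lambda_g)$.*

1. *Absent news, the unique second-best policy experiments at rate $\bar\alpha$ while $p>p_g^*$, and not at all afterwards. The unique first-best policy is the same, with rate $1$ in place of $\bar\alpha$.*
2. *If $p_0\ge c$, the two policies coincide. If $p_0>p_g^*$, and in particular if $p_0\ge c$, SB yields strictly more welfare than FT and NSL.*
3. *If $p_g^*<p_0<c$, then $x_t^{FT}<x_t^{SB}<x_t^{FB}$ for all $t>0$. The probabilities of having learned the quality by date $t$ are therefore ranked in the same way. If $p_0\le p_g^*$, none of these policies experiments.*

For $p_g^*<p_0<c$, Lemma 2 now gives the time pattern. Experimentation starts from zero, rises as recommendations gain credibility (possibly up to one), and ends abruptly at $p_g^*$.

### 3.2 "Bad news" environment: $\lambda_g<\lambda_b$

Now silence raises the posterior, and the question is when to start. The value of starting depends on how fast the designer can proceed afterwards, so incentives can affect the threshold.

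Let $\hat p_0$ be the belief with odds $k\,\theta(\lambda_b)^{\lambda_b/\lambda_g}$, with $\hat p_0:=0$ if $\lambda_g=0$. Then $\hat p_0<\pi(\lambda_b)$.

**Proposition 2.** *Let $\lambda_b>\lambda_g\ge0$ and $p_b^{**}:=\pi(\lambda_b)$.*

1. *Absent news, the unique first-best policy does not experiment while $p<p_b^{**}$, and experiments at rate $1$ afterwards. The unique second-best policy does not experiment until $p$ reaches some $p_b^*\ge p_0$, and experiments at rate $\bar\alpha$ afterwards.*
2. *The two policies coincide if and only if $p_0\ge c$ or $p_0\le\hat p_0$.*
3. *If $\hat p_0<p_0<c$, then $p_b^*>p_b^{**}$. Experimentation starts weakly later under SB than under FB, and strictly later if $p_0\le p_b^{**}$.*

### 3.3 "Neutral news" environment: $\lambda_g=\lambda_b$

In this case the no-news posterior is constant, and so is the sign of $h$.

**Proposition 3.** *Let $\lambda_g=\lambda_b>0$ and $p_0^*:=\pi(\lambda_g)$. In both SB and FB, the unique optimum is the maximal policy if $p_0>p_0^*$, and no experimentation if $p_0<p_0^*$. If $p_0=p_0^*$, every feasible policy is optimal. When $p_0>p_0^*$, the first-best is incentive compatible if and only if $p_0\ge c$.*

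The printed statement in Che and Hörner (2013) reverses the first inequality, although their proof has the direction given here. It also leaves implicit the condition $p_0>p_0^*$ in the last sentence. Below that threshold the first-best involves no experimentation and is trivially incentive compatible.

## 4 Appendix

**Proof of Lemma 2.** Rewrite (2) as $u=(1-\alpha)(G_0-G)-\alpha(B-G_0)$. If $B\le G_0$, this is nonnegative for every $\alpha\in[0,1]$. That case applies at all stocks when $B_0\le G_0$, that is, when $p_0\ge c$.

If $B>G_0$, then $u\ge0$ is equivalent to $\alpha\le\bar\alpha$, where
$$\frac{\bar\alpha}{1-\bar\alpha}=\frac{G_0-G}{B-G_0}.$$
The numerator starts at zero and increases strictly when $\lambda_g>0$. The denominator is nonincreasing. ∎

**Proof of Lemma 3.** Integrating the derivative of $e^{-rt}G(x_t)$ over $[0,\infty)$ gives
$$G_0=(r+\rho\lambda_g)\int_0^\infty e^{-rt}G(x_t)\,dt+\lambda_g\int_0^\infty e^{-rt}G(x_t)\alpha_t\,dt.$$
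Solve for the first integral and substitute into the discounted integral of (2):
$$W(\alpha)=\frac{G_0}{r}-\frac{G_0}{r+\rho\lambda_g}+\int_0^\infty e^{-rt}h(x_t)\alpha_t\,dt.$$
Setting $\alpha\equiv0$ identifies the constant as $W(0)$. ∎

**Proof of Proposition 1.** Fix either problem and a feasible policy. Let $y_t:=\int_0^t\alpha_s\,ds=x_t-\rho t$ be the mass of experimenters up to date $t$. For $0<y<y_\infty$, experimenter number $y$ arrives at date
$$\tau(y):=\min\{t:y_t\ge y\},$$
when the stock is $\rho\tau(y)+y$. Since $\tau(y)\le t$ if and only if $y\le y_t$, the map $\tau$ carries the measure $dy$ to $\alpha_t\,dt$.

Write $\bar y_t$ and $\bar\tau$ for the same objects under the maximal policy. By (3), $y_t\le\bar y_t$ for all $t$, so $\bar\tau(y)\le\tau(y)$. By (5), $h^+:=\max\{h,0\}$ is nonincreasing, because $B$ and $\ell$ are. Hence (4) gives
$$W(\alpha)-W(0)=\int_0^{y_\infty}e^{-r\tau(y)}\,h\big(\rho\tau(y)+y\big)\,dy\;\le\;\int_0^{\bar y_\infty}e^{-r\bar\tau(y)}\,h^+\big(\rho\bar\tau(y)+y\big)\,dy.\tag{6}$$
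The right side is attained by following the maximal policy while $h>0$, that is, while $p>p_g^*$, and then stopping. That policy is therefore optimal.

For uniqueness, let $(0,y^*)$ be the possibly empty interval on which the right integrand is positive. Omitting or delaying an experimenter $y<y^*$ strictly lowers his contribution, and any experimenter $y>y^*$ contributes a strictly negative amount. Equality in (6) thus requires $y_\infty=y^*$ and $\tau=\bar\tau$ almost everywhere on $(0,y^*)$. This determines $\alpha_t\,dt$ and proves part 1.

If $p_0\ge c$, then $\bar\alpha\equiv1$, so the two problems coincide. If $p_0>p_g^*$, FT does not experiment at beliefs between $p_g^*$ and $\min\{p_0,c\}$, whereas SB does. By uniqueness FT is strictly worse, and hence so is NSL. This proves part 2.

If $p_g^*<p_0<c$, the rules satisfy $0=\alpha^{FT}(x)\le\alpha^{SB}(x)\le\alpha^{FB}(x)$. By Lemma 2, both inequalities are strict for small $x>0$. Then (3) gives $T^{FB}(x)<T^{SB}(x)<T^{FT}(x)$ for every $x>0$, which is the claimed ranking. If $p_0\le p_g^*$, all three rules vanish. ∎

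**Proof of Proposition 2.** Let $D(x):=e^{-rT(x)}$. By (3), $D'=-rD/(\rho+\alpha)$, so $re^{-rt}\alpha_t\,dt=(rD+\rho D')\,dx$. Integrating (4) by parts,
$$r\big(W(\alpha)-W(0)\big)=-\rho h(0)+\int_0^\infty fD\,dx,$$
where
$$f:=rh-\rho h'=\big(r+(1+\rho)\lambda_g\big)G-(r+\rho\lambda_b)B.$$
The designer therefore maximizes $\int fD$. As $G/B$ increases strictly to infinity, there is an $\tilde x\ge0$ with $f<0$ on $[0,\tilde x)$ and $f>0$ on $(\tilde x,\infty)$.

If two rules satisfy $\alpha_1\le\alpha_2$, then $D_1/D_2$ starts at one and is nonincreasing, by (3). Considering the two sides of $\tilde x$ separately, we get
$$fD_1\le m\,fD_2\quad\text{everywhere},\qquad m:=D_1(\tilde x)/D_2(\tilde x)\in(0,1].\tag{7}$$
Equality on an interval makes $D_1/D_2$ constant there, so the rules agree almost everywhere on it.

*Optimal policies.* Fix either problem. Let $\bar D$ be the discount factor of the maximal policy, and set
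$$\Phi(s):=\int_s^\infty f\bar D\,dx.$$
This function is continuous, strictly increasing on $[0,\tilde x]$, and positive on $[\tilde x,\infty)$. Thus $\{\Phi\ge0\}=[\sigma,\infty)$ for some $\sigma\le\tilde x$, and either $\sigma=0$ or $\Phi(\sigma)=0$.

Let $D^*$ belong to the rule that equals $0$ before $\sigma$ and $a$ afterwards. Let $D$ belong to any feasible rule. On $[0,\sigma)$ we have $f<0$ and $D\ge D^*$, so $fD\le fD^*$. On the remaining stocks, (7) applied to $D$ and $\bar D$ gives
$$\int_\sigma^\infty fD\,dx\le m\,\Phi(\sigma)\le\Phi(\sigma)=\int_\sigma^\infty fD^*\,dx.$$
The last equality is immediate if $\sigma=0$. Otherwise both sides are zero, because $D^*$ is proportional to $\bar D$ beyond $\sigma$.

So $D^*$ is optimal. Equality requires $D=D^*$ before $\sigma$ and $\alpha=a$ after it, which gives uniqueness. Write $\sigma^*$ and $\sigma^{**}$ for the starting stocks in SB and FB, and put $p_b^*:=p(\sigma^*)$.

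*First-best threshold.* With $a\equiv1$ we have $\bar D(x)=e^{-rx/(1+\rho)}$. Writing $\theta:=\theta(\lambda_b)$,
$$\Phi^{FB}(s)=(1+\rho)\,\bar D(s)\,\big(G(s)-\theta B(s)\big).$$
By (1), this has the sign of $p(s)-p_b^{**}$. Part 1 follows.

*Implementability.* By Lemma 2, the first-best is incentive compatible if and only if $B(\sigma^{**})\le G_0$. If $p_0\ge p_b^{**}$, then $\sigma^{**}=0$ and the condition reads $p_0\ge c$.

If $p_0<p_b^{**}$, then $G(\sigma^{**})=\theta B(\sigma^{**})$, and the condition reads $e^{-\lambda_g\sigma^{**}}\le\theta$. This fails when $\lambda_g=0$. When $\lambda_g>0$, it is equivalent to $\ell_0\le k\theta^{\lambda_b/\lambda_g}$, because $e^{-(\lambda_b-\lambda_g)\sigma^{**}}=\ell_0/(k\theta)$ by (1). Part 2 follows.

*Comparison of thresholds.* Let $\hat p_0<p_0<c$. If $p_0>p_b^{**}$, then $p_b^*\ge p_0>p_b^{**}$ and $\sigma^*\ge0=\sigma^{**}$.

If $p_0\le p_b^{**}$, then $\Phi^{FB}(\sigma^{**})=0$. Since $B(\sigma^{**})>G_0$, we have $\bar\alpha<1$ just to the right of $\sigma^{**}$. Applying (7) to the rules $\bar\alpha\le1$ yields
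$$\Phi^{SB}(\sigma^{**})<m\,\Phi^{FB}(\sigma^{**})=0.$$
Hence $\sigma^*>\sigma^{**}$ and $p_b^*>p_b^{**}$. The starting dates are $\sigma^*/\rho$ and $\sigma^{**}/\rho$, which gives part 3. ∎

**Proof of Proposition 3.** By (5), $h$ has the constant sign of $p_0-p_0^*$. If this sign is negative or zero, the claim is immediate from (4). If it is positive, $h$ is decreasing, so (6) holds, with equality only for the maximal policy. The first-best is then $\alpha\equiv1$. By Lemma 2, it is incentive compatible exactly when $p_0\ge c$. ∎

**Advice to abstain.** Always consuming yields $G_0-B_0$, so advice to abstain is obeyed if $u_t\ge G_0-B_0$. For $p_0\le c$ this follows from $u_t\ge0$. For $p_0>c$, at each date the optimal policies have either $\alpha_t=1$, or $\alpha_t=0$ and $G(x_t)\le B(x_t)$. In both cases (2) gives $u_t\ge G_0-B(x_t)\ge G_0-B_0$. ∎
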